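\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\N{\mathbb N}
\newcommand\R{\mathbb R}
\newcommand\J{\mathcal J}
\newcommand\T{\mathcal T}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\viol}{viol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Selective relaxation schemes for mathematical programs with switching constraints}
\author{Claude}
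\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kanzow, Mehlitz, and Steck proved that the limits of their relaxation scheme for switching-constrained programs are M-stationary under MPSC-NNAMCQ. Such limits may admit feasible descent directions, even under MPSC-LICQ. We give each of the two strips that replace a switching constraint its own width, and we narrow a strip only when the current iterate lies in it. The number of variables and constraints stays the same. Under an error bound condition which is weaker than MPSC-NNAMCQ, every accumulation point is then Q$_M$-stationary in the sense of Benko and Gfrerer. Under MPSC-LICQ, it is strongly stationary. No second-order, strict complementarity, or descent assumption is needed. We prove that Q$_M$-stationarity is the best possible guarantee for surrogate problems of this shape, and that an enlarged surrogate problem yields B-stationarity. For complementarity constraints, the same update makes the Kanzow--Schwartz method reach strongly stationary points under MPCC-LICQ alone.
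\end{abstract}

\noindent\textbf{MSC:} 65K05, 90C30, 90C33.

\section{Introduction}

We study \emph{mathematical programs with switching constraints} (MPSCs), which read
\begin{equation}\label{eq:MPSC}\tag{MPSC}
\begin{aligned}
 f(x)&\to\min\\
 g(x)&\le 0,\quad h(x)=0,\\
 G_l(x)H_l(x)&=0,\qquad l\in\mathcal Q:=\{1,\dots,q\}.
\end{aligned}
\end{equation}
Here, $q\ge1$, and $f,G_l,H_l\colon\R^n\to\R$, $g\colon\R^n\to\R^m$, and $h\colon\R^n\to\R^p$ are continuously differentiable. This model covers switching controls, either-or constraints, and semi-continuous variables. Its optimality conditions and constraint qualifications are treated in \cite{Mehlitz2020a} and \cite{LiangYe2021}.

Building on the method of \cite{KanzowSchwartz2013} for \emph{mathematical programs with complementarity constraints} (MPCCs), \cite{KMS2018} replace each switching constraint by a smooth description of the condition ``$|G_l(x)|\le t$ or $|H_l(x)|\le t$''. Their main result, \cite[Theorem~3.6]{KMS2018}, concerns Karush--Kuhn--Tucker (KKT) points of these surrogate problems which converge to some $\bar x$ as $t\downarrow0$. It states that $\bar x$ is M-stationary if the constraint qualification MPSC-NNAMCQ holds there. However, M-stationarity does not exclude feasible first-order descent directions. The scheme can converge to a point with such a direction even if MPSC-LICQ holds and all iterates are strict local minimizers, see Example~\ref{ex:uniform}.

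Sequential optimality conditions have since led to weaker assumptions for convergence to M-stationary points, see \cite{Ramos2021} and \cite{AHSS2019} for MPCCs and \cite{Mehlitz2020b} for general disjunctive programs. Stronger conclusions for relaxation methods have required additional hypotheses. \cite{Scholtes2001} obtains strong stationarity from second-order conditions and nonvanishing biactive multipliers. For the Kanzow--Schwartz geometry, \cite{LaemmelShikhman2026} need nonvanishing biactive multipliers or a condition on the multipliers of the iterates, and their Example~1 shows that MPCC-LICQ alone is not enough. The augmented Lagrangian method of \cite{GuoLiYang2022} for MPSCs yields strong stationarity if its multipliers remain bounded. There are also methods which exclude descent directions by searching for them. \cite{NurkanovicLeyffer2025} solve linear programs with complementarity constraints and reach B-stationary points under MPCC-MFCQ. \cite{BirginMartinez2026} use constraint-preserving swaps and reach such points under a linear independence condition.

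In this paper, we show that a relaxation method can get past M-stationarity without any such search. It suffices to change the parameter update: each of the $2q$ strips receives its own width, and \emph{a strip is narrowed only if it contains the current iterate}. The iterates may be arbitrary KKT points or local minimizers of the surrogate problems. Our results are as follows.
\begin{itemize}
\item Every accumulation point is Q$_M$-stationary in the sense of \cite{BenkoGfrerer2018} under an error bound condition which is strictly weaker than MPSC-NNAMCQ. Under MPSC-LICQ, it is strongly stationary (Theorem~\ref{thm:main}). For convergent sequences, which is the setting of \cite{KMS2018}, the widths can be plain numbers. To cover all accumulation points, we narrow the strips only near the iterate.
\item No rule for choosing constant or slowly varying widths can guarantee more than Q$_M$-stationarity, even for affine data satisfying MPSC-MFCQ (Theorem~\ref{thm:sharp}).
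\item Adding tubes around branches of the feasible set to the surrogate problem gives B-stationarity under error bounds (Theorem~\ref{thm:B}).
\item For MPCCs, the new update gives strong stationarity under MPCC-LICQ alone (Corollary~\ref{cor:MPCC}).
\end{itemize}

Some ingredients have precedents. Individual relaxation parameters, not all of which tend to zero, appear in the two-sided scheme of \cite{DeMiguel2005}. There, they are steered by multiplier estimates in order to obtain local convergence near a strongly stationary point. Our feasibility proof uses the classical cutting-plane argument of \cite{Kelley1960}. Error bounds have been used to control multipliers in augmented Lagrangian methods, see \cite{KanzowKrueger2026} and the references therein, and the first step in the proof of Lemma~\ref{lem:limit} is in that spirit.

Section~\ref{sec:prelim} collects the required notions. The scheme and its convergence theory are presented in Section~\ref{sec:scheme}. In Section~\ref{sec:other}, we turn to other update rules, to the enlarged surrogate problem, and to MPCCs. Section~\ref{sec:final} comments on the scope of the results.

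\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We set $\N:=\{0,1,\dots\}$ and write $\|\cdot\|$ for the Euclidean norm, $z_+$ for the componentwise positive part of a vector $z$, and $h'(x)$ for the Jacobian of $h$. For $x\in Y\subset\R^n$, the \emph{tangent cone} $\T_Y(x)$ consists of all limits of quotients $(y_\nu-x)/s_\nu$ with $y_\nu\in Y$ and $s_\nu\downarrow0$. The polar of a cone $C$ is denoted by $C^\circ$.

For $\varepsilon\ge0$, we call $x\in Y$ \emph{$\varepsilon$-critical on $Y$} if
\[
 \forall d\in\T_Y(x)\colon\quad \nabla f(x)\cdot d\ge-\varepsilon\|d\|.
\]
Such a point is also $\varepsilon$-critical on every subset of $Y$ that contains it.

\subsection{Standard nonlinear programs}

Consider the minimization of $f$ over a set $Y$ given by finitely many continuously differentiable inequalities and equations. Let $\mathcal L_Y(x)\supset\T_Y(x)$ be the linearization cone at $x\in Y$. By Farkas' lemma, $x$ is a KKT point if and only if $-\nabla f(x)\in\mathcal L_Y(x)^\circ$. Both KKT points and local minimizers are $0$-critical on $Y$. If the gradient equation in the KKT system holds only up to a residual of norm $\varepsilon$, then $x$ is $\varepsilon$-critical. The \emph{Guignard constraint qualification} (GCQ) is the identity $\T_Y(x)^\circ=\mathcal L_Y(x)^\circ$. It follows from the Mangasarian--Fromovitz constraint qualification (MFCQ) and, hence, from the linear independence constraint qualification (LICQ).

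We need two more classical facts. The first is Motzkin's theorem, see \cite{Mangasarian1969}. The second is due to \cite{Hoffman1952} and \cite{Robinson1976}.

\begin{lemma}\label{lem:Motzkin}
Let $B,C,D$ be matrices with $n$ columns, where $B$ has at least one row. If the system $Bu<0$, $Cu\le0$, $Du=0$ has no solution, then $B^\top\xi+C^\top\lambda+D^\top\rho=0$ holds for some $\xi\ge0$, $\lambda\ge0$, and $\rho$ with $\xi\ne0$.
\end{lemma}

\begin{lemma}\label{lem:Robinson}
Let $\bar x\in Y=\{x\mid a(x)\le0,\ b(x)=0\}$ with continuously differentiable mappings $a,b$. If $a,b$ are affine, or if MFCQ holds at $\bar x$, then there is $\kappa>0$ such that $\dist(x,Y)\le\kappa(\|a(x)_+\|+\|b(x)\|)$ for all $x$ near $\bar x$.
\end{lemma}

\subsection{Mathematical programs with switching constraints}

Let $X$ be the feasible set of \eqref{eq:MPSC}, and let $\Omega:=\{x\mid g(x)\le0,\ h(x)=0\}$. In order to treat $G$ and $H$ alike, we put
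\[
 \J:=\{\pm1,\dots,\pm q\},\qquad c_l:=G_l,\qquad c_{-l}:=H_l\qquad(l\in\mathcal Q).
\]
For $x\in\Omega$, we use the index sets $I^g(x):=\{i\mid g_i(x)=0\}$, $\J(x):=\{j\in\J\mid c_j(x)=0\}$, and $I^{GH}(x):=\{l\in\mathcal Q\mid G_l(x)=H_l(x)=0\}$.

The notions in the next definition can be found in \cite[Section~2.3]{KMS2018}.

\begin{definition}
For $\bar x\in X$ and $\alpha\in\{0,1\}$, consider the system
\begin{equation}\label{eq:W}
 0=\alpha\nabla f(\bar x)+\sum_{i\in I^g(\bar x)}\lambda_i\nabla g_i(\bar x)+h'(\bar x)^\top\rho+\sum_{j\in\J(\bar x)}\xi_j\nabla c_j(\bar x),\qquad\lambda\ge0,
\end{equation}
and the condition
\begin{equation}\label{eq:M}
 \forall l\in I^{GH}(\bar x)\colon\quad\xi_l\,\xi_{-l}=0.
\end{equation}
\begin{enumerate}[(a)]
\item The point $\bar x$ is \emph{M-stationary} if \eqref{eq:W} with $\alpha=1$ has a solution satisfying \eqref{eq:M}. It is \emph{strongly stationary} (\emph{S-stationary}) if there is such a solution with $\xi_l=\xi_{-l}=0$ for all $l\in I^{GH}(\bar x)$.
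\item \emph{MPSC-LICQ} means that the constraint gradients in \eqref{eq:W} are linearly independent. \emph{MPSC-MFCQ} means that \eqref{eq:W} with $\alpha=0$ has no nonzero solution. \emph{MPSC-NNAMCQ} means that it has no nonzero solution satisfying \eqref{eq:M}.
\end{enumerate}
\end{definition}

Each condition in (b) implies the next. As usual, $\bar x$ is called \emph{B-stationary} if it is $0$-critical on $X$.

A set $A\subset\J$ is a \emph{partial branch} if it contains at most one of $l,-l$ for each $l\in\mathcal Q$. It is a \emph{branch} if it contains exactly one of them for each $l$. We write $c_A:=(c_j)_{j\in A}$ and
\[
 X_A:=\{x\in\Omega\mid c_A(x)=0\}.
\]
Thus, $X_\varnothing=\Omega$, and $X$ is the union of the sets $X_I$ over all branches $I$. A branch $I$ \emph{passes through} $\bar x$ if $\bar x\in X_I$. It is \emph{stationary at} $\bar x$ if, in addition, $\bar x$ is a KKT point of
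\begin{equation}\label{eq:NLPI}\tag{NLP$(I)$}
 f(x)\to\min,\qquad g(x)\le0,\quad h(x)=0,\quad c_I(x)=0.
\end{equation}

\begin{definition}\label{def:Q}
A point $\bar x\in X$ is \emph{Q$_M$-stationary} if every $j\in\J(\bar x)$ belongs to a branch which is stationary at $\bar x$.
\end{definition}

This is \cite[Definition~6]{BenkoGfrerer2018}, specialized to \eqref{eq:MPSC}. As in that definition, the number of branches used to cover $\J(\bar x)$ is not prescribed. Since KKT multipliers of \eqref{eq:NLPI} satisfy \eqref{eq:M}, the notions of Q- and Q$_M$-stationarity from that paper coincide here.

\begin{lemma}\label{lem:relations}
Let $\bar x\in X$.
\begin{enumerate}[(a)]
\item The point $\bar x$ is M-stationary if and only if some branch is stationary at $\bar x$.
\item If all branches through $\bar x$ are stationary, then $\bar x$ is B-stationary.
\item Let $\bar x$ be Q$_M$-stationary. Then it is M-stationary. It is B-stationary if $|I^{GH}(\bar x)|\le1$, and it is S-stationary if MPSC-LICQ holds at $\bar x$.
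\end{enumerate}
\end{lemma}
\begin{proof}
Condition \eqref{eq:M} says that $\{j\in\J(\bar x)\mid\xi_j\ne0\}$ is a partial branch, and every partial branch in $\J(\bar x)$ extends to a branch through $\bar x$. This gives (a). Statement (b) holds because $\T_X(\bar x)$ is the union of the cones $\T_{X_I}(\bar x)$ over the branches through $\bar x$. The first two claims in (c) follow from (a) and (b). Under MPSC-LICQ, the solution of \eqref{eq:W} with $\alpha=1$ is unique. For $l\in I^{GH}(\bar x)$, a stationary branch containing $-l$ shows $\xi_l=0$, and one containing $l$ shows $\xi_{-l}=0$.
\end{proof}

\begin{definition}
For a partial branch $A$ with $\bar x\in X_A$, condition \emph{EB$(A)$} holds at $\bar x$ if there is $\kappa>0$ such that
\[
 \dist(x,X_A)\le\kappa\bigl(\|g(x)_+\|+\|h(x)\|+\|c_A(x)\|\bigr)
\]
for all $x$ near $\bar x$. We say that \emph{MPSC-EB} holds at $\bar x\in X$ if EB$(A)$ holds for all partial branches $A\subset\J(\bar x)$, including $A=\varnothing$.
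\end{definition}

\begin{lemma}\label{lem:EB}
MPSC-EB holds at $\bar x\in X$ if MPSC-NNAMCQ holds there, or if $g,h,G,H$ are affine.
\end{lemma}
\begin{proof}
Multipliers $\xi$ supported in a partial branch $A\subset\J(\bar x)$ satisfy \eqref{eq:M}. Hence, MPSC-NNAMCQ implies MFCQ for the system defining $X_A$. Now, both claims follow from Lemma~\ref{lem:Robinson}.
\end{proof}

An affine problem in which a switching constraint is listed twice violates MPSC-NNAMCQ at every feasible point. Thus, MPSC-EB is strictly weaker.

\section{The selective relaxation scheme and its convergence properties}\label{sec:scheme}

\subsection{On the selective scheme}

Following \cite{KanzowSchwartz2013}, let
\[
 \varphi(a,b):=\begin{cases}ab&\text{if }a+b\ge0,\\-\tfrac12(a^2+b^2)&\text{if }a+b<0.\end{cases}
\]
This function is continuously differentiable and has the same sign as $\min\{a,b\}$. At its zeros, $\nabla\varphi(a,b)=(b,a)$.

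A \emph{width} is a continuously differentiable function from $\R^n$ to $(0,\infty)$. For a family $w=(w_j)_{j\in\J}$ of widths, our surrogate problem is
\begin{equation}\label{eq:P}\tag{P$(w)$}
\begin{aligned}
 f(x)&\to\min\\
 g(x)&\le0,\quad h(x)=0,\\
 \varphi\bigl(\sigma G_l(x)-w_l(x),\,\sigma'H_l(x)-w_{-l}(x)\bigr)&\le0,\qquad l\in\mathcal Q,\ \sigma,\sigma'\in\{-1,1\}.
\end{aligned}
\end{equation}
We call $\{x\mid|c_j(x)|\le w_j(x)\}$ the \emph{$j$-th strip}. A point of $\Omega$ is feasible for \eqref{eq:P} if and only if, for each $l\in\mathcal Q$, it lies in strip $l$ or in strip $-l$. The feasible set is therefore
\begin{equation}\label{eq:union}
 X(w)=\bigcup_{I\text{ branch}}Y_I(w),\qquad Y_I(w):=\{x\in\Omega\mid\forall j\in I\colon|c_j(x)|\le w_j(x)\},
\end{equation}
and it contains $X$. If all widths equal one constant $t>0$, we recover the surrogate problem P$(t)$ of \cite{KMS2018}, whose feasible set we denote by $X(t)$. The properties of $\varphi$ and the chain rule immediately give the following description of the active gradients.

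\begin{lemma}\label{lem:gradients}
Let $x\in X(w)$. Up to positive factors, the nonzero gradients of the active $\varphi$-constraints of \eqref{eq:P} are precisely the vectors
\[
 a_j(x):=\sgn(c_j(x))\nabla c_j(x)-\nabla w_j(x)
\]
for those $j\in\J$ which satisfy $|c_j(x)|=w_j(x)$ and $|c_{-j}(x)|>w_{-j}(x)$.
\end{lemma}

The next example shows what goes wrong with a common parameter.

\begin{example}\label{ex:uniform}
Consider the problem
\[
 -x_1+(x_2-2x_1)^2\to\min,\qquad x_1x_2=0.
\]
MPSC-LICQ holds at all feasible points, and the global minimizer $(\frac18,0)$ is the only S-stationary point. For each $t>0$, the point $(t,2t)$ is a KKT point and a strict local minimizer of P$(t)$. These points converge to the origin, where $(1,0)$ is a feasible descent direction.
\end{example}

Here, the strip $|x_2|\le t$ shrinks although it never contains an iterate. If it were left alone, the iterates would enter it, and the descent direction would become available. This suggests recording the iterations in which a strip was visited and letting its width depend on those only.

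Fix $\gamma\ge0$ and a decreasing sequence $\{t_k\}_{k\in\N}$ of positive numbers with limit zero. Given points $x_0,\dots,x_{k-1}$ and a set $V\subset\N$, let $\mathcal F_k(V)$ be the list consisting of the constant function $t_0$ and the functions
\[
 x\mapsto t_{i+1}+\gamma\|x-x_i\|^2,\qquad i\in V,\ i<k.
\]
Let $m_k[V]$ be their pointwise minimum, and define the width
\begin{equation}\label{eq:width}
 W_k[V]:=\begin{cases}m_k[V]&\text{if }\gamma=0,\\[1mm]
 \Bigl(\sum_{F\in\mathcal F_k(V)}F^{-(k+1)}\Bigr)^{-1/(k+1)}&\text{if }\gamma>0.\end{cases}
\end{equation}
The second formula only serves to smooth the minimum.

\begin{lemma}\label{lem:width}
The width $W:=W_k[V]$ satisfies $\frac12m_k[V]\le W\le m_k[V]$ and
\begin{equation}\label{eq:slow}
 \forall x\in\R^n\colon\quad\|\nabla W(x)\|^2\le4\gamma W(x).
\end{equation}
\end{lemma}
\begin{proof}
For $\gamma=0$, the function $W$ is constant and there is nothing to prove. Let $\gamma>0$. The sum in \eqref{eq:width} has at most $k+1$ terms, and $(k+1)^{1/(k+1)}\le2$. This gives the first claim. Differentiation yields
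\[
 \nabla W=\sum_{F\in\mathcal F_k(V)}\Bigl(\frac WF\Bigr)^{k+1}\,\frac WF\,\nabla F,
\]
where the weights $(W/F)^{k+1}$ sum to one. From $\|\nabla F\|\le2\sqrt{\gamma F}$ and $W\le F$, we get $(W/F)\|\nabla F\|\le2\sqrt{\gamma W}$. Hence, \eqref{eq:slow} holds.
\end{proof}

\begin{algorithm}\label{alg:main}
Choose tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$, and start with $V_j:=\varnothing$ for all $j\in\J$. For $k=0,1,\dots$, do the following.
\begin{enumerate}[(S1)]
\item Set $w^k_j:=W_k[V_j]$ for all $j\in\J$.
\item Find an $\varepsilon_k$-critical point $x_k$ on $X(w^k)$, e.g., any KKT point or any local minimizer of P$(w^k)$.
\item For each $j\in\J$ with $|c_j(x_k)|\le w^k_j(x_k)$, add $k$ to $V_j$.
\end{enumerate}
\end{algorithm}

For $\gamma=0$, the widths are numbers with initial value $t_0$, and the update is simply
\[
 w^{k+1}_j=\begin{cases}t_{k+1}&\text{if }|c_j(x_k)|\le w_j^k,\\w_j^k&\text{otherwise.}\end{cases}
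\]
For $\gamma>0$, a visited strip is pinched around $x_k$. In both cases, some of the widths may stay bounded away from zero.

\subsection{Convergence properties}

From now on, $V_j$ denotes the set of all indices collected for strip $j$ during an infinite run. The analysis rests on two lemmas. The first one identifies the strips that are visited near an accumulation point. For Algorithm~\ref{alg:main}, it is applied with $r=|c_j|$, $K=\N$, and $V=V_j$. The general form is needed in Section~\ref{sec:tubes}.

\begin{lemma}\label{lem:visit}
Let $r\colon\R^n\to[0,\infty)$ be continuous. Let $\{x_k\}_{k\in\N}\subset\R^n$ and $V\subset K\subset\N$ satisfy
\[
 V=\{k\in K\mid r(x_k)\le W_k[V](x_k)\}.
\]
\begin{enumerate}[(a)]
\item If $\bar x$ is an accumulation point of $\{x_k\}_{k\in V}$, then $r(\bar x)=0$.
\item Let $\bar x$ be an accumulation point of $\{x_k\}_{k\in K}$ with $r(\bar x)=0$. If $\gamma>0$, or if the whole sequence converges to $\bar x$, then $\bar x$ is an accumulation point of $\{x_k\}_{k\in V}$.
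\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose $k_1<k_2<\dots$ in $V$ with $x_{k_\nu}\to\bar x$. Lemma~\ref{lem:width} gives
\[
 r(x_{k_{\nu+1}})\le t_{k_\nu+1}+\gamma\|x_{k_{\nu+1}}-x_{k_\nu}\|^2\to0.
\]

(b) Suppose that the claim fails. Then there are $\delta>0$ and $k_0\in\N$ such that $\|x_i-\bar x\|\ge2\delta$ for all $i\in V$ with $i\ge k_0$. If the whole sequence converges to $\bar x$, we enlarge $k_0$ so that no such $i$ exists and put $\beta:=t_{k_0}$. Otherwise, $\gamma>0$, and we put $\beta:=\min\{t_{k_0},\gamma\delta^2\}$. In both cases, $\beta>0$, and all functions in all lists $\mathcal F_k(V)$ are at least $\beta$ on the ball of radius $\delta$ around $\bar x$. By Lemma~\ref{lem:width}, we have $W_k[V]\ge\beta/2$ on this ball for every $k$.

Now, take a subsequence of $\{x_k\}_{k\in K}$ converging to $\bar x$. Along it, $r(x_k)\to0$, so its indices eventually belong to $V$. This is a contradiction.
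\end{proof}

The second lemma passes from critical points of a relaxed branch to KKT points of the branch itself. It does not require multipliers at the iterates, and the widths may be of very different sizes.

\begin{lemma}\label{lem:limit}
Let $I$ be a branch through $\bar x$, partitioned into nonempty sets $A_1,\dots,A_N$. Assume that EB$(A)$ holds at $\bar x$ for every union $A$ of some of these sets, including $A=\varnothing$. For $k\in\N$, let $w^k_1,\dots,w^k_N$ be widths satisfying \eqref{eq:slow}, and let $x_k$ be $\varepsilon_k$-critical on
\[
 Y_k:=\{x\in\Omega\mid\|c_{A_b}(x)\|\le w^k_b(x),\ b=1,\dots,N\}.
\]
If $x_k\to\bar x$ and $\varepsilon_k\to0$, then $I$ is stationary at $\bar x$.
\end{lemma}
\begin{proof}
Put $\theta^k_b:=\|c_{A_b}(\cdot)\|-w^k_b$. After passing to a subsequence, the sets $J:=I^g(x_k)$ and $E:=\{b\mid\theta^k_b(x_k)=0\}$ do not depend on $k$, and $J\subset I^g(\bar x)$. For $b\in E$, we have $c_{A_b}(x_k)\ne0$ because widths are positive. Thus, we may also assume that $c_{A_b}(x_k)/\|c_{A_b}(x_k)\|$ converges to a unit vector $e_b$. Define $\psi_b(x):=e_b\cdot c_{A_b}(x)$. For large $k$,
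\begin{equation}\label{eq:psi}
 \forall b\in E\colon\quad\psi_b(x_k)\ge\tfrac12\|c_{A_b}(x_k)\|>0.
\end{equation}
For $b\in E$, the function $\theta_b^k$ is differentiable at $x_k$, and \eqref{eq:slow} gives $\|\nabla w^k_b(x_k)\|^2\le4\gamma\|c_{A_b}(x_k)\|\to0$. Therefore,
\begin{equation}\label{eq:theta}
 \forall b\in E\colon\quad\nabla\theta^k_b(x_k)\to\nabla\psi_b(\bar x).
\end{equation}
Let $C:=\{v\mid\nabla g_i(\bar x)\cdot v\le0\ (i\in J),\ h'(\bar x)v=0\}$.

\emph{Step 1: There is $u\in C$ with $\nabla\psi_b(\bar x)\cdot u<0$ for all $b\in E$.}
This is trivial if $E=\varnothing$. Suppose that $E\ne\varnothing$ and that no such $u$ exists. By Lemma~\ref{lem:Motzkin}, there are $\xi\ge0$ with $\xi\ne0$, $\lambda\ge0$, and $\rho$ such that
\[
 \Lambda(x):=\sum_{b\in E}\xi_b\psi_b(x)+\sum_{i\in J}\lambda_ig_i(x)+\rho\cdot h(x)
\]
satisfies $\nabla\Lambda(\bar x)=0$. Let $A$ be the union of the sets $A_b$ with $\xi_b>0$, and let $\beta$ be half of the smallest positive $\xi_b$. Then $\Lambda\le0$ on $X_A$. On the other hand, $g_i(x_k)=0$ for $i\in J$ and $h(x_k)=0$, so \eqref{eq:psi} yields $\Lambda(x_k)\ge\beta\|c_A(x_k)\|>0$.

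Let $y_k$ be a nearest point to $x_k$ in $X_A$. Since $x_k\in\Omega$, condition EB$(A)$ gives $\|x_k-y_k\|\le\kappa\|c_A(x_k)\|$ for large $k$. In particular, $y_k\to\bar x$. By the mean value theorem, there are points $\zeta_k\to\bar x$ with
\[
 0<\beta\|c_A(x_k)\|\le\Lambda(x_k)-\Lambda(y_k)\le\kappa\|\nabla\Lambda(\zeta_k)\|\,\|c_A(x_k)\|.
\]
This contradicts $\nabla\Lambda(\zeta_k)\to0$.

\emph{Step 2: For each $v\in C$, there are $v_k\in\T_\Omega(x_k)$ with $v_k\to v$.}
Since $v\in C$, we have
\[
 \delta_k:=\bigl\|\bigl((\nabla g_i(x_k)\cdot v)_+\bigr)_{i\in J}\bigr\|+\|h'(x_k)v\|\to0.
\]
Fix a large $k$. For $s>0$, let $y(s)$ be a nearest point to $x_k+sv$ in $\Omega$. From EB$(\varnothing)$ and $J=I^g(x_k)$, we obtain
\[
 \|y(s)-x_k-sv\|\le\kappa s\delta_k+o(s)\qquad(s\downarrow0),
\]
where $\kappa$ does not depend on $k$. Hence, $(y(s)-x_k)/s$ has an accumulation point $v_k\in\T_\Omega(x_k)$ as $s\downarrow0$, and $\|v_k-v\|\le\kappa\delta_k$.

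\emph{Step 3: Conclusion.}
Let $d$ belong to the linearization cone of \eqref{eq:NLPI} at $\bar x$. Then $d\in C$, and $\nabla\psi_b(\bar x)\cdot d=0$ for $b\in E$. Fix $\tau>0$ and apply Step~2 to $v:=d+\tau u\in C$. By \eqref{eq:theta} and Step~1, we have $\nabla\theta^k_b(x_k)\cdot v_k<0$ for all $b\in E$ and all large $k$.

Fix such a $k$, and take $y_\nu\in\Omega$ and $s_\nu\downarrow0$ with $(y_\nu-x_k)/s_\nu\to v_k$. For large $\nu$, we get $\theta^k_b(y_\nu)<0$. This follows from differentiability if $b\in E$ and from continuity if $b\notin E$. Thus, $v_k\in\T_{Y_k}(x_k)$, and so $\nabla f(x_k)\cdot v_k\ge-\varepsilon_k\|v_k\|$. Letting $k\to\infty$ and then $\tau\downarrow0$ gives $\nabla f(\bar x)\cdot d\ge0$. Farkas' lemma completes the proof.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $\{x_k\}_{k\in\N}$ be generated by Algorithm~\ref{alg:main}, and let $\bar x$ be an accumulation point of this sequence.
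\begin{enumerate}[(a)]
\item The point $\bar x$ is feasible for \eqref{eq:MPSC}. It is M-stationary if MPSC-EB holds at $\bar x$.
\end{enumerate}
Suppose in addition that $\gamma>0$ or that the whole sequence converges to $\bar x$.
\begin{enumerate}[(a),start=2]
\item If MPSC-EB holds at $\bar x$, and in particular if MPSC-NNAMCQ holds there, then $\bar x$ is Q$_M$-stationary.
\item If MPSC-LICQ holds at $\bar x$, then $\bar x$ is S-stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with an observation. Let $I$ be a branch such that $x_k\in Y_I(w^k)$ along some subsequence converging to $\bar x$. The indices of this subsequence belong to $V_j$ for every $j\in I$. Since $\Omega$ is closed, Lemma~\ref{lem:visit}(a) gives $\bar x\in X_I$. Moreover, these iterates are $\varepsilon_k$-critical on $Y_I(w^k)\subset X(w^k)$. If MPSC-EB holds, then Lemma~\ref{lem:limit}, applied to the partition of $I$ into singletons, shows that $I$ is stationary at $\bar x$.

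(a) By \eqref{eq:union} and the finiteness of the set of branches, a branch as above exists. It remains to use Lemma~\ref{lem:relations}(a).

(b) Let $j\in\J(\bar x)$. By Lemma~\ref{lem:visit}(b), some subsequence with indices in $V_j$ converges to $\bar x$. For each such index $k$, choose a branch $I_k$ with $x_k\in Y_{I_k}(w^k)$. Since $x_k$ lies in strip $j$, we can arrange $j\in I_k$ by replacing $-j$ with $j$ if necessary. Along a further subsequence, $I_k$ equals a fixed branch $I$. By the observation, $I$ is stationary at $\bar x$, and it contains $j$. The claim on MPSC-NNAMCQ follows from Lemma~\ref{lem:EB}.

(c) This follows from (b) and Lemma~\ref{lem:relations}(c).
\end{proof}

For the problem in Example~\ref{ex:uniform}, the theorem shows that every bounded run with $\gamma>0$ converges to the global minimizer, whichever KKT points are selected. The same holds for every convergent run with $\gamma=0$.

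Lemma~\ref{lem:limit} also weakens the hypothesis for the unmodified scheme.

\begin{corollary}
Let $x_k$ be $\varepsilon_k$-critical on $X(t_k)$, where $t_k\downarrow0$, $\varepsilon_k\to0$, and $x_k\to\bar x$. Then $\bar x\in X$, and $\bar x$ is M-stationary if MPSC-EB holds there.
\end{corollary}
\begin{proof}
There is a branch $I$ such that, along a subsequence, $|c_j(x_k)|\le t_k$ for all $j\in I$. Hence, $\bar x\in X_I$. Apply Lemma~\ref{lem:limit} with singletons and the constant widths $t_k$, and then Lemma~\ref{lem:relations}(a).
\end{proof}

\begin{remark}
If $\gamma=0$ and all $x_k$ are KKT points, then MPSC-EB in Theorem~\ref{thm:main} can be replaced by the cone-continuity property of \cite{AMRS2016} for each branch $I$ through $\bar x$. With
\[
 K_I(x):=\Bigl\{\sum_{i\in I^g(\bar x)}\lambda_i\nabla g_i(x)+h'(x)^\top\rho+c_I'(x)^\top\xi\Bigm|\lambda\ge0,\ \rho\in\R^p,\ \xi\in\R^q\Bigr\},
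\]
this property requires $\limsup_{x\to\bar x}K_I(x)\subset K_I(\bar x)$. Indeed, if $x_k\in Y_I(w^k)$, then all indices $j$ occurring in Lemma~\ref{lem:gradients} belong to $I$. Thus, $-\nabla f(x_k)\in K_I(x_k)$ once $x_k$ is close to $\bar x$, and passing to the limit replaces Lemma~\ref{lem:limit}.
\end{remark}

It remains to show that suitable iterates exist and that convergence of the whole sequence is a reasonable assumption for the new update.

\begin{proposition}\label{prop:existence}
Let $\bar x$ be a strict local minimizer of \eqref{eq:MPSC}. If $t_0$ is sufficiently small, then, for every $\gamma\ge0$, Algorithm~\ref{alg:main} has a run which consists of local minimizers of the problems P$(w^k)$ and converges to $\bar x$.
\end{proposition}
\begin{proof}
Let $B$ be a closed ball around $\bar x$ such that $\bar x$ is the only minimizer of $f$ on $X\cap B$. The compact sets $\{x\in X(t)\cap\partial B\mid f(x)\le f(\bar x)\}$, $t>0$, are nested and have empty intersection. So the set with $t=t_0$ is empty if $t_0$ is small. Let $x_k$ minimize $f$ on $X(w^k)\cap B$. From $X\subset X(w^k)\subset X(t_0)$, we infer that $f(x_k)\le f(\bar x)$ and that $x_k$ is interior to $B$. Hence, $x_k$ is a local minimizer of P$(w^k)$. By Theorem~\ref{thm:main}(a), each accumulation point lies in $X\cap B$. Its objective value is at most $f(\bar x)$, so it equals $\bar x$.
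\end{proof}

Under MPSC-LICQ, these local minimizers are eventually KKT points. This follows from the next result, whose proof adapts that of \cite[Theorem~3.8]{KMS2018}.

\begin{proposition}
Let a subsequence of a run of Algorithm~\ref{alg:main} converge to a point $\bar x$ where MPSC-LICQ holds. Then GCQ holds for P$(w^k)$ at $x_k$ for all large indices $k$ of this subsequence.
\end{proposition}
\begin{proof}
Let $E_k:=\{j\mid|c_j(x_k)|=w^k_j(x_k)\}$. By Lemma~\ref{lem:visit}(a), we have $E_k\subset\J(\bar x)$ for all large indices of the subsequence. For $j\in E_k$, define $a_j(x_k)$ by the formula in Lemma~\ref{lem:gradients}, and note that $\|\nabla w_j^k(x_k)\|^2\le4\gamma|c_j(x_k)|$. Thus, $a_j(x_k)$ differs from one of the vectors $\pm\nabla c_j(\bar x)$ by a term tending to zero. By MPSC-LICQ, the vectors $\nabla g_i(x_k)$ ($i\in I^g(x_k)$), the rows of $h'(x_k)$, and the vectors $a_j(x_k)$ ($j\in E_k$) are linearly independent for large $k$.

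Fix such a $k$ and $\eta\in\T_{X(w^k)}(x_k)^\circ$. Let $I$ be any branch with $x_k\in Y_I(w^k)$. Describe this set by $g\le0$, $h=0$, and $\pm c_j\le w^k_j$ ($j\in I$). This system satisfies LICQ at $x_k$. Consequently, $\eta$ is a linear combination of the above vectors in which the coefficients of $\nabla g_i(x_k)$ and $a_j(x_k)$ are nonnegative, and those of $a_j(x_k)$ vanish for $j\notin I$. By linear independence, the coefficients do not depend on $I$. If $x_k$ lies in strip $-j$, we can choose $I$ with $j\notin I$. So only indices $j$ with $|c_{-j}(x_k)|>w^k_{-j}(x_k)$ contribute, and Lemma~\ref{lem:gradients} gives $\eta\in\mathcal L_{X(w^k)}(x_k)^\circ$.
\end{proof}

\section{Remarks on related relaxation schemes}\label{sec:other}

\subsection{Other rules for choosing the widths}

Let $\viol(x):=\max_{l\in\mathcal Q}\min\{|G_l(x)|,|H_l(x)|\}$. Any useful update rule has to drive this quantity to zero. We first show that, with constant widths, no such rule can guarantee S-stationary accumulation points. This is the reason for introducing $\gamma$.

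\begin{example}
Consider the problem
\[
 -(1-x_3)x_1-x_3x_2\to\min,\qquad x_3(x_3-1)=0,\qquad x_1x_2=0,
\]
with $h(x)=x_3(x_3-1)$, $G_1(x)=x_1$, and $H_1(x)=x_2$. MPSC-LICQ holds at all feasible points. Let the widths be constants $w_1=a$ and $w_{-1}=b$. If $a\ge b$, then $(a,2a,0)$ is a local minimizer and a KKT point of \eqref{eq:P}. If $a<b$, the same is true for $(2b,b,1)$. In both cases, the violation equals $\max\{a,b\}$.

Suppose that these points are selected in each iteration. If their violation tends to zero, then all accumulation points belong to $\{(0,0,0),(0,0,1)\}$, and neither of these points is S-stationary. In particular, the additional hypothesis for parts (b) and (c) of Theorem~\ref{thm:main} cannot be dropped.
\end{example}

Theorem~\ref{thm:main}(b) says that the stationary branches cover $\J(\bar x)$. The next result shows that nothing more can be guaranteed about this family of branches.

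\begin{theorem}\label{thm:sharp}
For each $q\ge1$, there is $L>0$ with the following property. Let $\mathcal S$ be any family of branches whose union is $\J$. Then there is an instance of \eqref{eq:MPSC} with linear data such that:
\begin{enumerate}[(a)]
\item All branches pass through $0$, MPSC-MFCQ holds at $0$, and the branches which are stationary at $0$ are exactly those in $\mathcal S$.
\item For every family $w$ of widths with $\|\nabla w_j\|\le L$ on $\R^n$ for all $j\in\J$, problem \eqref{eq:P} has a local minimizer $x$ which is a KKT point and satisfies $\|x\|_\infty\le4q\viol(x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use variables $x=(z,y)\in\R^\J\times\R$ and set $c_j(x):=z_j$ and $f(x):=-y$. For a branch $I$, let
\[
 \ell_I(z):=\sum_{j\in I}z_j,\qquad\chi_I(z):=\ell_I(z)-\frac1{4q}\max_{j\notin I}|z_j-2\ell_I(z)|.
\]
There are no equality constraints. The inequality constraints are $y\le\chi_I(z)$ for $I\in\mathcal S$, written in the linear form
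\begin{equation}\label{eq:linear}
 y\le\ell_I(z)\pm\frac1{4q}\bigl(z_j-2\ell_I(z)\bigr),\qquad I\in\mathcal S,\ j\notin I.
\end{equation}
Suppose that $I$ is any branch, $a>0$, $z_j=a$ for $j\notin I$, and $0\le z_j\le a$ for $j\in I$. For every branch $I'\ne I$, we then have $a\le\ell_{I'}(z)\le qa$ and $|z_j-2\ell_{I'}(z)|\le2qa$ for all $j$. Hence,
\begin{equation}\label{eq:other}
 \forall I'\ne I\colon\quad\chi_{I'}(z)\ge a/2.
\end{equation}

(a) Clearly, all branches pass through $0$. The variable $y$ has coefficient one in each inequality \eqref{eq:linear} and does not occur in any $c_j$. Since the gradients of the $c_j$ are linearly independent, MPSC-MFCQ follows. If $I\in\mathcal S$, then $y\le0$ on $X_I$. So $0$ solves the linear program \eqref{eq:NLPI} and is a KKT point of it. If $I\notin\mathcal S$, then \eqref{eq:other} shows that the point with $z_j=0$ ($j\in I$), $z_j=1$ ($j\notin I$), and $y=\frac12$ belongs to $X_I$. So $0$ does not solve this linear program and is not a KKT point of it.

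(b) Put $\eta:=1/(20q^2)$, $D:=[-3q,3q]^{2q+1}$, and $L:=\eta/(3q\sqrt{2q+1})$. Let $T:=\max_jw_j(0)$. The data are linear, and $\varphi$ is positively homogeneous of degree two. Replacing $w_j$ by $x\mapsto w_j(Tx)/T$ therefore only rescales \eqref{eq:P}, and it preserves the gradient bound. So we may assume $T=1$. With $\tau_j:=w_j(0)$, we have $|w_j-\tau_j|\le\eta$ on $D$. Choose $j^*$ with $\tau_{j^*}=1$ and $I\in\mathcal S$ with $j^*\in I$. Let $S:=\sum_{j\in I}\tau_j\in[1,q]$.

Define $\tilde z_j:=(\tau_j-\eta)_+$ for $j\in I$, $\tilde y:=\sum_{j\in I}\tilde z_j$, and $\tilde z_j:=2\tilde y$ for $j\notin I$. Then $\chi_I(\tilde z)=\tilde y\ge S-q\eta>0$, and \eqref{eq:other} with $a=2\tilde y$ shows $(\tilde z,\tilde y)\in Y_I(w)\cap D$. Let $x=(z,y)$ minimize $f$ on this compact set. Then
\[
 S-q\eta\le y\le\chi_I(z)\le\ell_I(z)\le S+q\eta.
\]
For $j\notin I$, it follows that $|z_j-2\ell_I(z)|\le8q^2\eta$ and, thus, $|z_j-2S|\le10q^2\eta=\frac12$. Using $|z_j|\le\tau_j+\eta$ for $j\in I$, we arrive at
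\[
 \tfrac32\le z_j\le2q+\tfrac12\quad(j\notin I),\qquad z_{j^*}\ge1-2q\eta\ge\tfrac9{10}.
\]
These estimates show that $x$ is interior to $D$ and that $z_j>1+\eta\ge w_j(x)$ for all $j\notin I$. Consequently, $X(w)$ coincides with $Y_I(w)$ near $x$, and $x$ is a local minimizer of \eqref{eq:P}. The pair $j^*,-j^*$ gives $\viol(x)\ge\frac9{10}$, so $\|x\|_\infty\le3q\le4q\viol(x)$.

Finally, let $d:=((-\sgn z_j)_{j\in\J},-2q)\in D$. The right-hand sides in \eqref{eq:linear} are at most $q+\frac34<2q$ in modulus on $[-1,1]^\J$. Hence, all the associated constraint functions decrease strictly along $d$. The vectors from Lemma~\ref{lem:gradients} satisfy $a_j(x)\cdot d\le-1+\eta<0$. Moreover, no active $\varphi$-constraint has two vanishing arguments, since $z_j>w_j(x)$ for $j\notin I$. Thus, MFCQ holds for \eqref{eq:P} at $x$, and $x$ is a KKT point.
\end{proof}

Consider any rule, adaptive or not, that produces widths as in (b). This includes all rules with constant widths, as well as Algorithm~\ref{alg:main} with $4\gamma t_0\le L^2$. If the points from (b) are selected, then either their violation does not tend to zero, or they converge to the origin, where only the branches in $\mathcal S$ are stationary. For $q\ge2$, the family $\mathcal S$ can omit a branch, and then the origin is not B-stationary.

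\subsection{A scheme with tubes around branches}\label{sec:tubes}

The obstruction in Theorem~\ref{thm:sharp} disappears if whole branches receive their own widths. For each $k\in\N$, let $\mathcal I_k$ be a nonempty list of branches. We modify Algorithm~\ref{alg:main} as follows, starting with $V_I:=\varnothing$ for all branches $I$.
\begin{enumerate}[(T1)]
\item Set $w^k_I:=W_k[V_I]$ and $Z_I^k:=\{x\in\Omega\mid\|c_I(x)\|\le w_I^k(x)\}$ for $I\in\mathcal I_k$.
\item Find an $\varepsilon_k$-critical point $x_k$ on $\widehat X_k:=X(t_k)\cup\bigcup_{I\in\mathcal I_k}Z^k_I$.
\item For each $I\in\mathcal I_k$ with $x_k\in Z^k_I$, add $k$ to $V_I$.
\end{enumerate}
The surrogate problem is still a smooth nonlinear program with $4q$ constraints in addition to $g$ and $h$. To see this, combine the functions $\|c_I\|^2-(w^k_I)^2$, $I\in\mathcal I_k$, by nested applications of $\varphi$. The result is a continuously differentiable function $\Psi_k$ with the sign of their minimum. Then $\widehat X_k$ consists of all $x\in\Omega$ with
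\[
 \varphi\Bigl(\varphi\bigl(\sigma G_l(x)-t_k,\,\sigma'H_l(x)-t_k\bigr),\,\Psi_k(x)\Bigr)\le0,\qquad l\in\mathcal Q,\ \sigma,\sigma'\in\{-1,1\}.
\]
Any KKT point of this program is admissible in (T2).

\begin{theorem}\label{thm:B}
Every accumulation point $\bar x$ of a sequence generated by \textup{(T1)--(T3)} is feasible for \eqref{eq:MPSC}. Assume that EB$(\varnothing)$ and EB$(I)$ hold at $\bar x$ for all branches $I$ through $\bar x$, which is the case under MPSC-NNAMCQ. Assume also one of the following conditions:
\begin{enumerate}[(i)]
\item $x_k\to\bar x$, and each branch through $\bar x$ belongs to $\mathcal I_k$ for infinitely many $k$;
\item $\gamma>0$, and each branch through $\bar x$ belongs to $\mathcal I_k$ for all large $k$.
\end{enumerate}
Then every branch through $\bar x$ is stationary. In particular, $\bar x$ is B-stationary.
\end{theorem}
\begin{proof}
Some subsequence converging to $\bar x$ either satisfies $x_k\in X(t_k)$ throughout or has all its indices in one set $V_I$. Feasibility follows from $t_k\to0$ in the first case and from Lemma~\ref{lem:visit}(a) in the second.

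Now, let $I$ be a branch through $\bar x$, and put $K:=\{k\mid I\in\mathcal I_k\}$. Under either condition, $\bar x$ is an accumulation point of $\{x_k\}_{k\in K}$. By Lemma~\ref{lem:visit}(b) with $r=\|c_I(\cdot)\|$, some subsequence with indices in $V_I$ converges to $\bar x$. Its members are $\varepsilon_k$-critical on $Z_I^k\subset\widehat X_k$. Lemma~\ref{lem:limit} with $N=1$ shows that $I$ is stationary. The last claim is Lemma~\ref{lem:relations}(b).
\end{proof}

The requirement on the lists in (i) is met with a single tube per iteration if the branches are used cyclically. For (ii), fix $\delta>0$ and obtain $\mathcal I_{k+1}$ from $\mathcal I_k$ by adding one unlisted branch with $\|c_I(x_k)\|_\infty\le\delta$ whenever there is one. The list eventually stops growing, and it then contains all branches through all accumulation points. Since $X\subset\widehat X_k\subset X(t_0)$, Proposition~\ref{prop:existence} and its proof carry over to this scheme.

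\subsection{The scheme of Kanzow and Schwartz for MPCCs}

Adding the inequalities $c_j(x)\ge0$, $j\in\J$, to \eqref{eq:MPSC} gives the general MPCC. We regard it as an MPSC in which these inequalities are part of the description of $\Omega$. Then $X(w)$ is given by
\[
\begin{gathered}
 g(x)\le0,\qquad h(x)=0,\\
 G_l(x)\ge0,\quad H_l(x)\ge0,\quad\varphi\bigl(G_l(x)-w_l(x),\,H_l(x)-w_{-l}(x)\bigr)\le0,\qquad l\in\mathcal Q.
\end{gathered}
\]
This is the relaxation of \cite{KanzowSchwartz2013} with individual widths. MPSC-NNAMCQ fails at every feasible point of this reformulation, but MPSC-EB does not, so Theorem~\ref{thm:main} remains useful.

Below, \eqref{eq:W} refers to the original mapping $g$, without the sign constraints. \emph{MPCC-LICQ} means that the constraint gradients in \eqref{eq:W} are linearly independent. A feasible point $\bar x$ is \emph{strongly stationary for the MPCC} if \eqref{eq:W} with $\alpha=1$ has a solution with $\xi_l,\xi_{-l}\le0$ for all $l\in I^{GH}(\bar x)$.

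\begin{corollary}\label{cor:MPCC}
Let Algorithm~\ref{alg:main} be applied to the MPCC, and let $\bar x$ be an accumulation point of the iterates. Suppose that $\gamma>0$ or that $x_k\to\bar x$. Then $\bar x$ is feasible, and it is strongly stationary for the MPCC if MPCC-LICQ holds at $\bar x$.
\end{corollary}
\begin{proof}
Feasibility follows from Theorem~\ref{thm:main}(a). For a partial branch $A\subset\J(\bar x)$, the system $g\le0$, $h=0$, $c_A=0$, $c_j\ge0$ ($j\notin A$) describes $X_A$ and satisfies LICQ at $\bar x$. By Lemma~\ref{lem:Robinson}, it has a local error bound. Adding the redundant inequalities $c_j\ge0$ ($j\in A$) does not decrease the residual. Thus, MPSC-EB holds, and Theorem~\ref{thm:main}(b) applies.

Let $I$ be a stationary branch. Merging the multipliers of $c_j\ge0$ and $c_j=0$ for $j\in I$, we obtain a solution of \eqref{eq:W} with $\alpha=1$ and $\xi_j\le0$ for all $j\in\J(\bar x)\setminus I$. By MPCC-LICQ, this solution does not depend on $I$. For $l\in I^{GH}(\bar x)$, stationary branches containing $-l$ and $l$ yield $\xi_l\le0$ and $\xi_{-l}\le0$, respectively.
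\end{proof}

\section{Final remarks}\label{sec:final}

Narrowing only the visited strips improves the convergence theorem of \cite{KMS2018} in both its hypothesis and its conclusion. MPSC-NNAMCQ is replaced by error bounds, and M-stationarity is replaced by Q$_M$-stationarity, which amounts to S-stationarity under MPSC-LICQ. Example~\ref{ex:uniform} shows that the stronger conclusion requires a change of the method, and Theorem~\ref{thm:sharp} shows that it is optimal for strips of constant or slowly varying width.

The results have some limitations. For $\gamma>0$, the widths depend on the earlier iterates, which have to be stored. The scheme of Section~\ref{sec:tubes} must eventually use all $2^{|I^{GH}(\bar x)|}$ branches through $\bar x$, whereas Algorithm~\ref{alg:main} involves no enumeration. Our iterates may have a residual in the gradient equation, but we do not cover errors in feasibility or complementary slackness, which are known to weaken the guarantees of this type of relaxation, see \cite{KanzowSchwartz2015}. Finally, our analysis is theoretical, and we make no claim about numerical performance.

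\end{document}
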